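# Bounding the Role of Inattention in Incomplete Takeup: The Case of Forward-Looking Households

Claude

*Autonomous unpublished manuscript*

## Abstract

In the attention-choice model of Wang and Ahn (2025), a household that leaves a public program stops paying regular attention to it. We ask how much nonparticipation inattention can explain when households anticipate this. Under an increasing hazard rate for the choice shock, we derive the sharp identified set for long-run takeup after any increase in attention. For patient households without hassle costs, inattention explains at most $1-1/e$ of long-run nonparticipation, under arbitrary heterogeneity. We also find the best constant with hassle costs. For any continuous, integrable shock distribution, the takeup effect of a post-exit reminder integrates to zero over households' permanent tastes. A stationary household with WIC's transition rates would reach 96% takeup under full attention if it were myopic, but at most about 68% if it were patient and forward-looking.

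## 1 Introduction

How much would takeup rise if eligible households always paid attention? Wang and Ahn (2025), hereafter WA, separate inattention from active choice in the WIC nutrition program by assuming that current participants are attentive in the next month. Participants continue at a monthly rate of about 96%, while nonparticipants start at a rate of 4%. The high continuation rate has two readings.

- Households are *myopic*, as in WA. They continue because participation is worthwhile in nearly every month. With full attention, nearly all would participate.
- Households are *forward-looking*. They know that leaving means losing track of the program for a long time, so they stay through months in which participation is not worthwhile. With full attention, they would leave more often.

Both readings fit the same transition probabilities and imply the same attention probability. This paper shows that they have very different implications for policy, and that under the second reading the role of inattention has a sharp limit.

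We make two contributions. The first concerns *identification*. Theorem 3.1 gives the identified set for long-run takeup after any increase in attention, allowing for discounting, enrollment hassle and recertification. The shock distribution is unknown and only needs an increasing hazard rate, which covers probit and logit. Theorem 3.2 turns this into a bound for an arbitrarily heterogeneous population of patient households. Inattention explains at most 63.2% of long-run nonparticipation without hassle costs, and at most 66.4% at the hassle level suggested by WIC's exit rates. Theorem 3.3 shows what it takes to escape the first limit: households must do worse than they would by never leaving.

The second contribution concerns *policy*. WA study attention-boosting messages (ABM), which are sent to households that have just exited. An anticipated message makes exit cheaper. Proposition 4.1 gives a sharp bound on the net effect, which at WIC's transition rates is negative for a wide range of discount factors. Theorem 4.1 shows that ABM of any intensity moves participation from households with a high permanent taste for the program to those with a low one.

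We do not claim that WIC households are forward-looking, and our numbers are illustrations computed from WA's published figures. Proposition 3.1 describes an experiment that would distinguish the two readings.

Section 2 presents the argument without hassle costs, and Section 3 adds them. Section 4 compares policies and Section 5 concludes. Longer proofs are in the appendices.

### 1.1 Related literature

Our results connect to three literatures.

First, the idea that an action keeps itself in mind, and that a sophisticated agent may act for this reason, is the rehearsal mechanism of Taubinsky (2014). Ericson (2017) shows that anticipated reminders can backfire under present bias. Our households are time-consistent, and our contribution is to bound the policy consequences sharply from observed transitions.

Second, attention resembles the arrival of offers in search models. Burdett and Ondrich (1985) and van den Berg (1994) use shape restrictions to sign the effect of the arrival rate on exit from unemployment. Hornstein, Krusell and Violante (2011) use observed flows to restrict option values. The closest finding is that of Krusell, Mukoyama, Rogerson and Şahin (2010), who show in a calibrated model that labor supply responses greatly attenuate the effect of frictions on employment. For the takeup model, we determine the least possible attenuation over a nonparametric class of distributions.

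Third, it is well known that choice probabilities do not identify discounting (Magnac and Thesmar, 2002). Norets and Tang (2014) and Christensen and Connault (2023) give computational methods for bounding dynamic counterfactuals when the shock distribution is unknown. We solve such a problem explicitly under a shape restriction. Our constant descends from the classical fact that a variable with an increasing hazard rate exceeds its mean with probability at least $1/e$ (Barlow and Proschan, 1965; see Grünbaum, 1960, for the geometric counterpart). The Jensen argument in Section 2 adapts the usual proof of that fact.

## 2 Preliminary model

This section omits hassle costs but allows a finite horizon and arbitrary time variation.

### 2.1 Model setup

Fix a household eligible in months $t=1,\dots,T$. Let $D_t\in\{0,1\}$ denote participation, with $D_0=0$.

#### 2.1.1 Attention stage

If $D_{t-1}=1$, the household is attentive in month $t$. Otherwise it is attentive with probability $a_t\in(0,1]$, by an independent draw. An inattentive household does not participate.

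#### 2.1.2 Choice stage

An attentive household observes a shock $\xi_t$ and chooses $D_t$. It maximizes
$$E\sum_{t}\delta^{t-1}(u_t-\xi_t)D_t,\qquad \delta\in[0,1].$$
It knows the sequences $(u_t)$ and $(a_t)$, which may depend in any way on its observed and unobserved characteristics. The WA model is the case $\delta=0$.

**Assumption 2.1.**

(a) The shocks $\xi_t$ are i.i.d., independent of the attention draws, and have a continuous CDF $H$ with finite mean.

(b) The cumulative hazard $\Lambda=-\log(1-H)$ is finite and convex on $\mathbb R$.

Part (b) says that the hazard rate $\lambda$, the right derivative of $\Lambda$, is nondecreasing. It holds for normal, logistic and exponential shocks. Sharpness below is relative to this class. We write
$$\psi(x)=E(x-\xi_t)^+=\int_{-\infty}^xH,\qquad \chi(\ell)=\ell-1+e^{-\ell}.$$
For standard exponential shocks, $\psi=\chi$ on $[0,\infty)$.

#### 2.1.3 Participation status

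Let $V_t(d)$ be the value of entering month $t$ with $D_{t-1}=d$, and set $V_{T+1}=0$. An attentive household participates when $\xi_t<w_t$, where $w_t=u_t+\delta[V_{t+1}(1)-V_{t+1}(0)]$. Hence
$$V_t(1)=\delta V_{t+1}(0)+\psi(w_t),\qquad V_t(0)=\delta V_{t+1}(0)+a_t\psi(w_t).$$
With $\kappa_t=\delta(1-a_t)$, subtraction gives
$$w_t=u_t+\kappa_{t+1}\psi(w_{t+1})\quad(t<T),\qquad w_T=u_T.\tag{2.1}$$
The second term is the value of remaining attentive.

### 2.2 Identification

We treat the household's continuation probability $\pi_t=H(w_t)\in(0,1)$ and starting probability $a_t\pi_t$ as known. Their ratio identifies $a_t$ for every $\delta$. However, any pair $(\delta,H)$ fits these probabilities: choose $w_t$ with $H(w_t)=\pi_t$ and define $u_t$ by (2.1).

Under full attention the second term of (2.1) vanishes, and takeup is $p_t^F=H(u_t)$. The myopic reading gives $p_t^F=\pi_t$. To bound $p_t^F$ in general, note that for $\kappa\in[0,1]$,
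$$x-\kappa\psi(x)=(1-\kappa)x+\kappa E\min(\xi_t,x).$$
Since $\Lambda(\xi_t)$ is standard exponential, $E\Lambda(\min(\xi_t,x))=1-e^{-\Lambda(x)}$. Jensen's inequality gives
$$\Lambda(x-\kappa\psi(x))\le\Lambda(x)-\kappa\chi(\Lambda(x)).\tag{2.2}$$

**Proposition 2.1.** *Let Assumption 2.1 hold, and put $\ell_t=-\log(1-\pi_t)$. For each $t<T$,*
$$1-p_t^F\ \ge\ (1-\pi_t)\exp\big\{\kappa_{t+1}\,\chi(\min(\ell_t,\ell_{t+1}))\big\},$$
*and this bound cannot be improved. If $\pi_t=\pi_{t+1}=\pi$ and $\kappa_{t+1}=\kappa$, it reads*
$$p_t^F\le 1-(1-\pi)^{1-\kappa}e^{-\kappa\pi}.$$

Appendix A completes the proof.

WA's baseline household has attention probability 6.60%, choice probability 94.11% and a monthly benefit of \$75. Hold these fixed over time and ignore hassle. With normal shocks and WA's benefit coefficient of 0.0049, the myopic reading values a month of participation at \$319 and predicts 94% takeup under full attention.

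With $\delta=1$, equation (2.1) splits the \$319 into a flow value of \$16 and a value of remaining attentive of \$303. Full-attention takeup is then 53% in every month but the last. By Proposition 2.1, no admissible shock distribution raises it above 66%.

Some shape restriction is necessary. Put mass $\pi$ uniformly on $[-1-\epsilon,-1]$ and the rest on $[0,\infty)$, and let $w_t=w_{t+1}=0$. Then $u_t=-\kappa\pi(1+\epsilon/2)>-1$ for small $\epsilon$. So $p_t^F=\pi$, as under myopia.

## 3 Full model

We now restore WA's hassle cost $k\ge0$ and recertification indicator $Z_t$. The monthly payoff is
$$(u_t-kS_t-\xi_t)D_t,\qquad S_t=\max\{1-D_{t-1},Z_t\}.$$
The household's problem now remains dynamic under full attention, so the argument of Section 2 no longer applies. From here on $\delta\in(0,1]$.

### 3.1 Stationary behavior

**Assumption 3.1.** The horizon is infinite, $u_t=u$ and $a_t=a$. The $Z_t$ are i.i.d. with $P(Z_t=1)=r\in(0,1]$, independent of the other draws, and revealed at the start of month $t$.

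Define
$$\Psi(x)=r\psi(x)+(1-r)\psi(x+k),\qquad C(x)=\Psi'(x)=rH(x)+(1-r)H(x+k).$$
Let $w=u-k+\delta[V(1)-V(0)]$ be the threshold of a household that must enroll or recertify. Other participants use $w+k$. The Bellman equations are $V(1)=\delta V(0)+\Psi(w)$ and $V(0)=\delta V(0)+a\psi(w)$, so
$$\Gamma(w,a):=w-\delta\Psi(w)+\delta a\psi(w)=u-k.\tag{3.1}$$
The derivative of $\Gamma$ in $w$ is $1-\delta C+\delta aH$. It is positive and has positive limits at $\pm\infty$, so (3.1) has a unique solution. The case $\delta=1$ is understood as the limit $\delta\uparrow1$, and its threshold also solves (3.1).

The observed transition probabilities are
$$\pi^0=H(w),\qquad \pi^1=H(w+k),\qquad s=a\pi^0.$$
They correspond to continuing with recertification, continuing without it, and starting. With $c=r\pi^0+(1-r)\pi^1$, long-run takeup $p$ satisfies $p/(1-p)=s/(1-c)$. Put
$$\ell_0=-\log(1-\pi^0),\qquad \rho=\frac{1-c}{1-\pi^0}\in[r,1].$$
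The *exit ratio* $\rho$ is the average exit rate divided by the exit rate at recertification. It equals one when there is no hassle.

### 3.2 Identification

#### 3.2.1 Identification of counterfactual takeup

Suppose attention rises from $a=s/\pi^0$ to $a'$, and households know it. We compare the unknown shock distribution with an exponential distribution that fits the same data. Define
$$m(x)=\log\left(1+\frac{\rho H(x)}{1-C(x)}\right).$$
This is the threshold at which the exponential model has the same takeup as the true model has at threshold $x$. The key step is that surplus falls proportionally faster in the exponential model as the threshold drops.

**Lemma 3.1.** *Let Assumptions 2.1 and 3.1 hold with $\pi^0>0$, and let $I=\{x\le w:H(x)>0\}$. Then $m(w)=\ell_0$, $0<m\le\Lambda$ on $I$, and almost everywhere on $I$,*
$$\frac{d}{dx}\log\psi(x)\le\frac{d}{dx}\log\chi(m(x)).\tag{3.2}$$

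The proof is in Appendix B.1. In the exponential model, $\Gamma$ equals the following function on $[0,\infty)$, up to an additive constant:
$$J(\ell,a)=(1-\delta)\ell-\delta\rho e^{-\ell}+\delta a\chi(\ell).$$

**Theorem 3.1.** *Fix $\delta$, $r$, transition probabilities $0<s<\pi^0\le\pi^1<1$, and $a'\in(a,1]$. There is a unique $\bar\ell\in(0,\ell_0)$ with*
$$J(\bar\ell,a')=J(\ell_0,a).$$
*Over all $(u,k,H)$ that satisfy Assumptions 2.1 and 3.1 and generate these transition probabilities, the set of long-run takeup rates under attention $a'$ is exactly $(0,\bar p\,]$, where*
$$\frac{\bar p}{1-\bar p}=\frac{a'(e^{\bar\ell}-1)}{\rho}.$$
*Exponential shocks attain $\bar p$.*

The proof is in Appendix B.2. The theorem says that a household's transition probabilities never establish that more attention would raise its takeup. They can establish the opposite, because $\bar p$ can be below $p$. Further information about $H$, such as that from covariate variation, can only narrow the set.

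Table 1 evaluates $\bar p$ at WA's pooled WIC rates, $\pi^1=0.961$, $\pi^0=0.944$ and $s=0.040$, with $r=1/12$. These imply $a=0.042$, $\rho=0.72$ and $p=49.7\%$.

**Table 1. Long-run takeup (%) after an increase in attention**

| Attention | Myopic prediction | Upper bound, $\delta=0.95$ | Upper bound, $\delta=0.996$ | Upper bound, $\delta=1$ |
|---|---|---|---|---|
| Unchanged | 49.7 | 49.7 | 49.7 | 49.7 |
| Up by a quarter | 55.3 | 51.6 | 49.8 | 49.5 |
| Doubled | 66.4 | 54.9 | 50.9 | 50.5 |
| Full | 95.9 | 71.7 | 68.4 | 68.1 |

*Notes:* Discount factors are monthly. The pooled rates are treated as those of one stationary household, so the entries are not comparable with WA's finite-horizon simulations.

Doubling attention adds 17 percentage points for a myopic household and less than one for a patient household. Most of the gap remains at $\delta=0.95$, which is an annual discount factor of 0.54.

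#### 3.2.2 Identification of the share due to inattention

Short panels do not reveal each household's transition probabilities, so we next seek a bound that aggregates. For $\rho\in(0,1]$, let $\ell_*\in(0,1]$ solve $(1-\ell_*)e^{\ell_*}=1-\rho$, and define
$$K(\rho)=1+\frac{e^{\ell_*}-1}{\rho}.$$
This function is decreasing, and $K(1)=e$.

**Theorem 3.2.** *Consider households with $\delta=1$, each satisfying Assumptions 2.1 and 3.1 with its own $(u,k,a,r,H)$. Suppose every exit ratio is at least $\rho$. Let $p<1$ be aggregate long-run takeup, and let $p^F$ be its value under full attention. Then*
$$\frac{p^F-p}{1-p}\le1-\frac1{K(\rho)}.$$
*The constant is the best possible for every $\rho\in(0,1]$ and every $p\in(0,1)$. Without hassle costs it is $1-1/e$.*

The proof is in Appendix B.3. The left side is the share of nonparticipation that full attention removes. The bound is 63.2% at $\rho=1$ and 66.4% at $\rho=0.72$. Since exit ratios are at least $r$, recertification at rate $1/12$ gives a bound of 84% however large the hassle cost is. The myopic prediction in Table 1 is 92%.

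### 3.3 Dropping stationarity and optimization

The constant $e$ does not depend on how attention works. It comes from the fact that a participant can avoid inattention by never leaving.

Consider a household enrolled in month 0, with a finite horizon and deterministic sequences $(u_t)$ and $(Z_t)$. Its participation $(D_t)$ may follow any process. Each $\xi_t$ has CDF $H$, but the shocks may be serially correlated and may trigger attention. Put
$$v_t=u_t-kZ_t,\qquad n_t=P(D_t=0),\qquad n_t^*=1-H(v_t).$$
Let $\mathcal R$ be the expected discounted payoff from never leaving, minus the household's actual expected discounted payoff.

**Theorem 3.3.** *If $H$ has finite mean and satisfies Assumption 2.1(b), and $\lambda(v_t)>0$ for all $t$, then*
$$\mathcal R\ \ge\ \sum_{t=1}^T\delta^{t-1}\,\frac{n_t-e\,n_t^*}{\lambda(v_t)}.$$

The proof is in Appendix B.4. When $k=0$ and $u_t$ is constant, $n_t^*$ is nonparticipation under full attention. So if inattention explains more than $1-1/e$ of discounted nonparticipation, the household would do strictly better by never leaving.

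Theorems 3.2 and 3.3 do not cover the initial wait before first enrollment. That wait matters in WIC: WA predict takeup of only 64.74% even with no exits. Proposition 2.1 does cover those months, because it bounds full-attention takeup regardless of history.

### 3.4 Identification of foresight

Return to a finite horizon with known $(Z_t)$ and Assumption 2.1(a). Suppose the household believes its attention probability to be $1-\theta(1-a_t)$, with $\theta\in[0,1]$. Correct beliefs have $\theta=1$. Thresholds depend only on beliefs. For $\theta>0$, the full-attention bounds of Proposition 2.1 and Theorem 3.1 therefore hold with the perceived probability in place of $a$.

Take a current participant with $Z_2=1$. Announce payments $b_1$ and $b_2$ for participating in months 1 and 2, and suppose they leave attention probabilities unchanged. Let $w_2$ be the month-2 threshold. It moves one for one with $b_2$ and does not depend on $b_1$. Then
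$$ED_1=H\big(u_1+b_1-kZ_1+\delta\theta(1-a_2)\psi(w_2)\big),\qquad ED_2=H(w_2)\big[a_2+(1-a_2)ED_1\big].$$
Let $h$ be the density at the month-1 threshold. Differentiation gives $\partial ED_2/\partial b_1=h(1-a_2)H(w_2)$ and $\partial ED_1/\partial b_2=\delta\theta h(1-a_2)H(w_2)$, which proves the following.

**Proposition 3.1.** *If $H$ is differentiable, then*
$$\frac{\partial ED_1}{\partial b_2}=\delta\theta\,\frac{\partial ED_2}{\partial b_1}.$$

The identity is linear. With a common $\delta\theta$ and uniformly bounded densities, it holds for population averages under any heterogeneity in the other primitives. Randomized payments therefore identify $\delta\theta$ whenever the derivative on the right is nonzero. The myopic model predicts a ratio of zero. Reading foresight from a ratio of lead to lag effects follows Becker, Grossman and Murphy (1994). Here recertification isolates foresight about attention, since stayers and leavers face the same hassle in month 2.

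## 4 Policy comparison

WA's ABM raises attention to $\max\{a_t,\nu\}$ when $(D_{t-2},D_{t-1})=(1,0)$. Their choice-nudging message (CNM) raises the continuation probability without changing utility. We assume that beliefs are correct and that households know the policy.

### 4.1 Policy counterfactuals for takeup

#### 4.1.1 Small reminders

Under Assumption 3.1, ABM brings back some households that have exited, but it also raises the exit rate. To compare the two forces, define
$$\eta=\frac{\delta(1-c)}{1-\delta c+\delta s},\qquad L(\pi)=\frac{-\log(1-\pi)-\pi}{\pi^2}.$$

**Proposition 4.1.** *Let Assumptions 2.1 and 3.1 hold, with $a<1$ and $\pi^0\ge\eta$. Suppose $H$ is differentiable at $w$ and $w+k$. At $\nu=a$, the right derivative of long-run takeup in $\nu$, divided by its value in the myopic model with the same transition probabilities, is at most*
$$1-\delta(\pi^0-\eta)L(\pi^0).$$
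*Exponential shocks attain the bound.*

The proof is in Appendix C.1. At the rates of Table 1, the bound is $0.04$ for $\delta=1$ and $-0.32$ for $\delta=0.95$. It is convex in $\delta$ and negative at both $0.51$ and $0.996$. For every monthly discount factor between these values, a small reminder therefore lowers long-run takeup under every shock distribution the proposition allows.

WA's estimates for ABM in the Vermont pilot are negative and insignificant. They are consistent with this result, but a short, nonrandomized pilot cannot confirm it.

#### 4.1.2 Reminders of any intensity

Now take WA's finite horizon, with $D_0=0$ and arbitrary known sequences $(u_t,a_t,Z_t)$. Add a permanent taste $b\in\mathbb R$ to every $u_t$, holding the $a_t$ fixed. Let $\Delta N(b)$ be the effect of ABM on $E\sum_t\delta^{t-1}D_t$. Let $\Delta W(b)$ be its effect on the household's value, which is the household's willingness to pay for ABM.

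**Theorem 4.1.** *Under Assumption 2.1(a), for every $\nu\in[0,1]$ and $b_0\in\mathbb R$,*
$$\int_{-\infty}^{b_0}\Delta N(b)\,db=\Delta W(b_0)=-\int_{b_0}^{\infty}\Delta N(b)\,db\ \ge0.$$
*In particular, $\int_{\mathbb R}\Delta N=0$. If $0<H<1$ everywhere and $\nu>a_t$ for some $t\in\{3,\dots,T\}$, the inequality is strict. In that case ABM lowers discounted takeup on an open set of tastes above every cutoff.*

The proof is in Appendix C.2. A reminder after exit is worthless both to a household that would never join and to one that would never leave. Its takeup effect is the derivative of its value with respect to taste, so gains and losses in takeup must cancel. The logic resembles the rotation of demand curves by information in Johnson and Myatt (2006).

The aggregate effect depends on the distribution of tastes. If $b$ is normal given the other primitives, integration by parts gives
$$E\,\Delta N(b)=\frac{\operatorname{Cov}(b,\Delta W(b))}{\operatorname{Var}(b)}.$$
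ABM then raises takeup exactly when willingness to pay for it is positively correlated with taste.

### 4.2 Policy counterfactuals for MVPF

The marginal value of public funds (MVPF) divides willingness to pay by net government cost (Hendren and Sprung-Keyser, 2020). WA find a higher MVPF for ABM than for CNM.

With foresight, the comparison of willingness to pay requires no estimates. It is nonnegative for ABM by Theorem 4.1. It is nonpositive for CNM, which moves the household away from its optimal rule without changing its payoffs or opportunities. The positive value that WA assign to CNM thus depends on households overlooking the value of remaining attentive.

The explanation for ABM's advantage also changes. In WA, ABM leaves the choice rule fixed and adds participants who are positively selected on current surplus. With foresight, ABM changes the choice rule and shifts participation toward lower permanent tastes. Wherever $\Delta N<0$, it makes households better off while reducing discounted months of benefit payments.

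## 5 Conclusion

When participation keeps households attentive, staying enrolled protects them against their own inattention. Households that use this protection have high continuation rates even if they value the program only modestly. Their attention probability can still be identified, and it can be very low, without implying that more attention would raise takeup by much.

We have characterized what transition probabilities imply in this case and found the largest share of long-run nonparticipation that inattention can explain. Whether these bounds or the myopic predictions describe WIC is an empirical question, which Proposition 3.1 shows how to answer.

## A Mathematical appendix for the preliminary model

**Proof of Proposition 2.1.** Write $\kappa=\kappa_{t+1}$ and $x=\min(w_t,w_{t+1})$. By (2.1), $u_t\le w_t-\kappa\psi(x)$. Convexity of $\Lambda$ and (2.2) give
$$\ell_t-\Lambda(u_t)\ge\Lambda(w_t)-\Lambda(w_t-\kappa\psi(x))\ge\Lambda(x)-\Lambda(x-\kappa\psi(x))\ge\kappa\chi(\Lambda(x)).$$
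This is the bound, since $\Lambda(x)=\min(\ell_t,\ell_{t+1})$ and $1-p_t^F=e^{-\Lambda(u_t)}$.

For sharpness, take $\Lambda(y)=y^++M(y-\ell_t)^+$ and fit the data through (2.1). Then $w_t=\ell_t$, and $w_{t+1}\to\min(\ell_t,\ell_{t+1})$ as $M\to\infty$. Hence
$$u_t\to\ell_t-\kappa\chi(\min(\ell_t,\ell_{t+1}))>0.$$
Also $u_t\le\ell_t$, so $\Lambda(u_t)=u_t$ for large $M$. The bound is attained in the limit. ∎

## B Mathematical appendix for the full model

### B.1 Proof of Lemma 3.1

The function $L(\pi)=\sum_{j\ge2}\pi^{j-2}/j$ defined in Section 4.1.1 is increasing, and $\chi(\ell)=(1-e^{-\ell})^2L(1-e^{-\ell})$. Since $\lambda$ is nondecreasing and $H'=\lambda(1-H)$ almost everywhere, for $x\in I$,
$$\lambda(x)\psi(x)\ge\int_{-\infty}^x\lambda H=\Lambda(x)-H(x)=H(x)^2L(H(x)).\tag{B.1}$$
Next, convexity of $\Lambda$ implies that
$$R(x):=\frac{1-C(x)}{1-H(x)}=r+(1-r)e^{\Lambda(x)-\Lambda(x+k)}$$
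is nonincreasing, and $R(w)=\rho$. By the definition of $m$,
$$e^{m}-1=\frac{\rho}{R}\,(e^{\Lambda}-1).$$
Thus $m(w)=\ell_0$ and $0<m\le\Lambda$ on $I$. All these functions are locally Lipschitz on $I$. Taking logarithms and differentiating gives $m'/(1-e^{-m})\ge\lambda/H$ almost everywhere. Therefore
$$(\log\chi(m))'=\frac{(1-e^{-m})m'}{\chi(m)}\ge\frac{\lambda}{H\,L(1-e^{-m})}\ge\frac{\lambda}{H\,L(H)}\ge\frac H\psi=(\log\psi)'.$$
The second inequality uses $1-e^{-m}\le H$, and the third uses (B.1). ∎

### B.2 Proof of Theorem 3.1

The function $J$ is strictly increasing in $\ell\ge0$, and
$$J(0,a')=J(0,a)<J(\ell_0,a)<J(\ell_0,a').$$
This gives existence and uniqueness of $\bar\ell$.

*Upper bound.* The counterfactual threshold $\tilde w$ solves $\Gamma(\tilde w,a')=\Gamma(w,a)$. Since $\psi(w)>0$, we have $\tilde w<w$, and
$$\delta(a'-a)\psi(\tilde w)=\int_{\tilde w}^w(1-\delta C+\delta aH)\,dx.\tag{B.2}$$
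The right side is positive, so $\tilde w\in I$ and counterfactual takeup is positive. Put $\tilde m=m(\tilde w)$.

Integrating (3.2) gives $\psi(x)/\psi(\tilde w)\le\chi(m(x))/\chi(\tilde m)$ on $[\tilde w,w]$. Multiplying this inequality by (3.2) gives, almost everywhere,
$$\frac{H}{\psi(\tilde w)}\le\frac{(1-e^{-m})\,m'}{\chi(\tilde m)}.\tag{B.3}$$
Because $H\ge1-e^{-m}$ and $(1-C)/H=\rho/(e^m-1)$,
$$\frac{1-\delta C+\delta aH}{H}=\frac{1-\delta}{H}+\frac{\delta\rho}{e^m-1}+\delta a\le\frac{\partial_\ell J(m,a)}{1-e^{-m}}.\tag{B.4}$$
Multiply (B.3) by (B.4), integrate over $[\tilde w,w]$, and use (B.2):
$$\delta(a'-a)\chi(\tilde m)\le J(\ell_0,a)-J(\tilde m,a).$$
Equivalently, $J(\tilde m,a')\le J(\ell_0,a)$, so $\tilde m\le\bar\ell$. The counterfactual odds of participation are
$$\frac{a'H(\tilde w)}{1-C(\tilde w)}=\frac{a'(e^{\tilde m}-1)}{\rho}\le\frac{\bar p}{1-\bar p}.$$

*Every value in $(0,\bar p\,]$ occurs.* Fix $\epsilon\in(0,\ell_0)$. For $M\ge1$, take the convex function
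$$\Lambda_M(x)=\max\{0,\ x,\ \epsilon+(x-\epsilon)/M\}.$$
Set $w=\ell_0$ and $k=\log[(1-\pi^0)/(1-\pi^1)]$, and define $u$ by (3.1). Each of these models fits the data, because $\Lambda_M(x)=x$ for $x\ge\epsilon$.

At $M=1$ the shock is exponential and $1-C(x)=\rho e^{-x}$ for $x\ge0$. Hence $\tilde w=\bar\ell$ and counterfactual takeup is $\bar p$.

For general $M$, we have $\psi(\epsilon)=M\chi(\epsilon)$. The integrand in (B.2) is at most one, so $\tilde w\ge\epsilon$ would imply $\delta(a'-a)M\chi(\epsilon)\le\ell_0$. For large $M$, therefore, $\tilde w<\epsilon$ and the counterfactual odds are at most $\epsilon/(1-c)$.

The threshold $\tilde w$ is the root of a strictly increasing function that depends continuously on $M$, so takeup is continuous in $M$. Since $\epsilon$ is arbitrary, the intermediate value theorem completes the proof. ∎

### B.3 Proof of Theorem 3.2

*Monotonicity of $K$.* The definition of $\ell_*$ reads $\rho=\int_0^{\ell_*}te^t\,dt$. Thus $1/(K-1)$ is the mean of $t$ on $[0,\ell_*]$ under the weight $e^t$. This mean increases with $\ell_*$, and hence with $\rho$. So $K$ is decreasing.

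It now suffices to prove $1-p\le K(1-p^F)$ for one household, with $K$ evaluated at its own exit ratio $\rho$, and then to average. If $a=1$ or $\pi^0=0$, full attention changes neither the solution of (3.1) nor takeup, and the inequality is immediate. We exclude these cases below.

*One household.* Put $N=1/(1-p)$ and $N^F=1/(1-p^F)$. Define
$$F(\ell)=J(\ell,1)=\ell-1+(1-\rho)e^{-\ell},\qquad g(n)=\log(1-\rho+\rho n),$$
which are strictly increasing for $\ell\ge0$ and $n\ge1$. Then $F(\ell_*)=0$, $g(K)=\ell_*$ and $N=1+a(e^{\ell_0}-1)/\rho$. Theorem 3.1 and concavity of the logarithm give
$$F(g(N^F))\le J(\ell_0,a)<a\ell_0\le\log(1-a+ae^{\ell_0})=g(N).\tag{B.5}$$
We claim that
$$g(n)\le F(g(Kn))\qquad\text{for all }n\ge1.\tag{B.6}$$
Both sides vanish at $n=1$. With $q=(1-\rho)/\rho$, their derivatives with respect to $\log n$ are $(1+q/n)^{-1}$ and $(1+q/(Kn))^{-2}$, respectively. Moreover,
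$$\Big(1+\frac{q}{Kn}\Big)^2\le1+\frac qn\cdot\frac{2K+q}{K^2}.$$
So (B.6) follows if $2K+q\le K^2$, which is the condition $(K-1)^2\ge1/\rho$, or $e^{\ell_*}\ge1+\sqrt\rho$. This holds because
$$F(\log(1+\sqrt\rho))=\log(1+\sqrt\rho)-\sqrt\rho<0.$$
Combining (B.5) and (B.6) gives $N^F<KN$, as required.

*Sharpness.* Take exponential shocks and $(r,k)$ with $r+(1-r)e^{-k}=\rho$. Let $a=e^{-2\ell_0}$, choose $u$ so that $w=\ell_0$, and let $\ell_0\to\infty$. Then $p\to0$ and $J(\ell_0,a)\to0$. Hence $\bar\ell\to\ell_*$ and $1-p^F\to1/K$.

To reach any given aggregate takeup rate, mix these households with households that have the same $(r,k,H)$, $a=1$ and $u\to\infty$. The nonparticipation of the latter tends to zero in both regimes, so the aggregate share tends to $1-1/K$. ∎

### B.4 Proof of Theorem 3.3

Never leaving pays $v_t-\xi_t$ in month $t$. Since $S_t\ge Z_t$, the actual payoff is at most $(v_t-\xi_t)D_t$. Therefore
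$$\mathcal R\ge\sum_t\delta^{t-1}E[(v_t-\xi_t)(1-D_t)].$$
With $\mu=1/\lambda(v_t)$, we have pointwise
$$(v_t-\xi_t)(1-D_t)\ge\mu(1-D_t)-(\xi_t-v_t+\mu)^+.$$
Convexity gives $\Lambda(v_t+y)\ge\Lambda(v_t)+y/\mu$ for all $y$, so
$$E(\xi_t-v_t+\mu)^+=\int_{-\mu}^\infty e^{-\Lambda(v_t+y)}dy\le n_t^*\int_{-\mu}^\infty e^{-y/\mu}dy=e\mu n_t^*.$$
Take expectations and sum over $t$. ∎

## C Mathematical appendix for the policy comparison

### C.1 Proof of Proposition 4.1

Let $x$ be the entry threshold and $y$ the recertification threshold under ABM. A household that has just exited has value $V(0)+(\nu-a)\psi(x)$, where $V(0)$ is the value of other nonparticipants. The Bellman equations give
$$x-y=\delta(\nu-a)\psi(x),\qquad x=u-k+\delta\big[x-y+\Psi(y)-a\psi(x)\big].$$
At $\nu=a$, we have $x=y=w$. The functions $\psi$ and $\Psi$ are continuously differentiable and $1-\delta c+\delta s>0$, so the implicit function theorem applies. It gives
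$$\frac{dx}{d\nu}=\eta\,\delta\psi(w),\qquad \frac{dy}{d\nu}=-(1-\eta)\,\delta\psi(w),$$
where $0<\eta<1$.

Participation spells have mean length $1/(1-C(y))$. Nonparticipation spells have mean length $1+(1-\nu H(x))/(aH(x))$. Thus
$$\frac p{1-p}=\frac{aH(x)}{(1-C(y))\,(1-(\nu-a)H(x))}.$$
We have $H'(w)=\lambda(w)(1-\pi^0)$, and monotonicity of the hazard gives $C'(w)\ge\lambda(w)(1-c)$. At $\nu=a$, therefore,
$$
\begin{aligned}
\frac d{d\nu}\log\frac p{1-p}
&=\pi^0+\delta\psi(w)\left[\eta\frac{H'(w)}{\pi^0}-(1-\eta)\frac{C'(w)}{1-c}\right]\\
&\le\pi^0-\delta\lambda(w)\psi(w)\frac{\pi^0-\eta}{\pi^0}\\
&\le\pi^0\big[1-\delta(\pi^0-\eta)L(\pi^0)\big].
\end{aligned}
$$
The last step uses (B.1) and $\pi^0\ge\eta$. In the myopic model the thresholds do not move, so the same derivative is $\pi^0$. Baseline takeup is the same in both models, which gives the stated ratio. Both inequalities are equalities for exponential shocks. ∎

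### C.2 Proof of Theorem 4.1

Fix either regime. Let $d$ be the participation history before month $t$, with extensions $d0$ and $d1$. Write $a_t(d)$ for the attention probability and $S_t(d)$ for the hassle indicator. Then $V_{T+1}=0$ and
$$
\begin{aligned}
V_t(d)&=\delta V_{t+1}(d0)+a_t(d)\,\psi(w_t(d)),\\
w_t(d)&=u_t+b-kS_t(d)+\delta[V_{t+1}(d1)-V_{t+1}(d0)].
\end{aligned}\tag{C.1}
$$
Let $W(b)$ be the initial value and $N(b)=E\sum_t\delta^{t-1}D_t$.

*Step 1: $W'=N$.* By backward induction, each $V_t(d)$ is continuously differentiable in $b$. With $P=a_t(d)H(w_t(d))$,
$$\partial_bV_t(d)=P\,[1+\delta\,\partial_bV_{t+1}(d1)]+(1-P)\,\delta\,\partial_bV_{t+1}(d0).$$
This is the recursion for expected discounted months of participation. Hence $\Delta W'=\Delta N$, and $\Delta N$ is continuous.

*Step 2: $\Delta W\ge0$.* In (C.1), the partial derivatives of $V_t(d)$ with respect to $a_t(d)$, $V_{t+1}(d1)$ and $V_{t+1}(d0)$ are $\psi(w_t(d))$, $\delta P$ and $\delta(1-P)$. They are nonnegative, so raising attention weakly raises every value.

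If $0<H<1$, all three are positive. When $\nu>a_t$ for some $t\ge3$, ABM strictly raises attention at the history $(0,\dots,0,1,0)$ of length $t-1$. The strict gain then passes back to the initial value.

*Step 3: $\Delta W$ vanishes at both ends.* In both regimes,
$$0\le W(b)\le\sum_t\psi(u_t+b)\to0\qquad\text{as }b\to-\infty.$$
For the other limit, let $\tau$ be the first attentive month, with $\tau=\infty$ if there is none. Its distribution is the same in both regimes, because ABM requires an earlier enrollment. The rule "enroll at $\tau$ and never leave" is feasible in both regimes and has the same expected payoff $\underline W(b)$ in each.

No rule participates before $\tau$. In any month in which another rule participates, it pays at least as much hassle as this rule. In any month $t\ge\tau$ in which it does not participate, it gains at most $(\xi_t+k-u_t-b)^+$ relative to this rule. So in both regimes,
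$$0\le W(b)-\underline W(b)\le\sum_tE(\xi_t+k-u_t-b)^+\to0\qquad\text{as }b\to\infty.$$

Integrating $\Delta W'=\Delta N$ on either side of $b_0$ gives the identities. If $\Delta W(b_0)>0$, the continuous function $\Delta N$ is negative on an open subset of $(b_0,\infty)$. ∎
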